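# Channel Resolvability for Perturbed and Generic Sources and its Application to Mixed Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel resolvability is the least rate of randomness needed to imitate the output of a channel driven by a given source. It is at most the information rate. Equality holds for full-rank memoryless channels, but can fail completely for other channels. In this paper, we show that for indecomposable finite-state channels on finite alphabets, the failure is always removed by a negligible change of the source. We construct maps that depend only on the alphabets and change $o(n)$ letters of each input word. For every general source, the fixed-length and variable-length $\delta$-resolvability of the modified source are given by the information spectrum of the original source. For a Baire-generic stationary source, no modification is needed. In both cases, the two variable-length problems of Yagi and Han for countably mixed sources have the same answer. The key tool is an entropy inequality, which also evaluates Wyner's common information for the output of any constant-composition input through a memoryless channel. As an application, we obtain a single-letter formula for the worst-input variable-length $\delta$-resolvability of mixed memoryless channels. It holds for every mixture when the distance is averaged over the components. It holds for the ordinary distance when no component is obtained from another by randomizing the input.

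## I. Introduction

The problem of *channel resolvability*, due to Han and Verdú [3], asks how much randomness an input must contain to reproduce the output statistics of a given source. The sup-information rate always suffices, and for finite input alphabets it is necessary for the worst source. For a particular source, however, the resolvability can be zero while the information rate is positive [3, Example 1]. Han and Verdú [4] proved equality for all sources when the channel is memoryless and has linearly independent rows (*full rank*). Without this condition, Watanabe and Hayashi [10] showed that the resolvability of an i.i.d. source is the least mutual information among inputs with the same output. The general formulas of Yagi [12], and of Yagi and Han [13] for variable length, retain an infimum over all input processes that approximate the target output.

Yagi and Han [14] considered *mixed* sources, together with a variant problem in which each component is approximated separately. They showed that the two problems agree for the identity channel and left the case of noisy channels open. They also pointed to mixed memoryless channels as a next step.

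In this paper, we show that the information rate is the answer well beyond the full-rank case, provided that a vanishing fraction of the source letters may be changed. One modification works simultaneously for all general sources and all indecomposable finite-state channels on given finite alphabets (Theorem 1). Thus the worst-source theorem of [3] holds for these channels within an arbitrarily small neighborhood of every source. A generic stationary source needs no modification (Theorem 2). For all these sources the question of [14] has an affirmative answer.

The obstacle to a converse is that an imitator can save randomness by choosing noisier inputs. We remove it by making the noise entropy visible at the output (Theorem 3). Since the construction does not depend on the channel, one source is hard for all components of a mixed channel at once. This gives a single-letter formula for the worst input of a mixed memoryless channel, either under the component-averaged distance or under a non-degradation condition (Theorem 4). All results concern first-order rates.

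## II. Problem of Channel Resolvability

Let $\mathcal X$ and $\mathcal Y$ be finite. Logarithms are natural, $c_X:=\log|\mathcal X|$ and $c_Y:=\log|\mathcal Y|$. We write $d$ for the variational distance and $d_H$ for the Hamming distance. A *general source* $\boldsymbol X=\{X^n\}$ is any sequence of random variables on $\mathcal X^n$. Its output via a channel $\boldsymbol W=\{W^n\}$ is $\boldsymbol Y=\{Y^n\}$. The output due to $\tilde X^n$ is written $\tilde Y^n$, and similarly for other inputs.

Let $U_M$ be uniform on $M$ points, and fix an integer $K\ge2$. A *variable-length uniform random number* $U^{(L_n)}$ is uniform on the $K$-ary strings of length $m$, conditionally on its length $L_n=m\ge0$.

**Definition 1.** Let $\delta\in[0,1)$, and consider inputs $\tilde X^n$ satisfying
$$\limsup_{n\to\infty}d(P_{Y^n},P_{\tilde Y^n})\le\delta. \tag{1}$$
The *fixed-length resolvability* $S_{\rm f}(\delta|\boldsymbol X,\boldsymbol W)$ is the infimum of $\limsup\frac1n\log M_n$ over such inputs of the form $\varphi_n(U_{M_n})$, with $\varphi_n$ deterministic. The *variable-length resolvability* $S_{\rm v}(\delta|\boldsymbol X,\boldsymbol W)$ is the infimum of $\limsup\frac{\log K}{n}\mathbb E[L_n]$ over such inputs of the form $\varphi_n(U^{(L_n)})$. □

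**Definition 2** ([14]). A *decomposition* $\{\boldsymbol X_i\}$ of $\boldsymbol X$ is a finite or countable mixture $P_{X^n}=\sum_i\alpha_iP_{X_i^n}$ whose weights do not depend on $n$. The quantity $S_{\rm v}^\dagger(\delta|\{\boldsymbol X_i\},\boldsymbol W)$ is the infimum of $\limsup\frac{\log K}{n}\sum_i\alpha_i\mathbb E[L_n^{(i)}]$ over inputs $\tilde X_i^n=\varphi_n^{(i)}(U^{(L_n^{(i)})})$ with
$$\limsup_{n\to\infty}\sum_i\alpha_i\,d(P_{Y_i^n},P_{\tilde Y_i^n})\le\delta.\qquad\square$$

The *information spectrum* is the distribution of
$$\imath_n:=\frac1n\log\frac{W^n(Y^n|X^n)}{P_{Y^n}(Y^n)}.$$
For a real random variable $A$, let $\langle A\rangle$ be $A$ clipped to $[0,c_X]$, and put
$$G_\delta(A):=\min\{\mathbb E[\langle A\rangle\mathbf 1_{\mathcal E}]:\Pr(\mathcal E)\ge1-\delta\},$$
where the event $\mathcal E$ may use additional randomness. This is the integral of the quantile function of $\langle A\rangle$ over $[0,1-\delta]$, so
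$$|G_\delta(A)-G_{\delta'}(A')|\le\mathbb E|A-A'|+c_X|\delta-\delta'|. \tag{2}$$
We define a quantile and a truncated mean of the spectrum:
$$\overline I_\delta(\boldsymbol X;\boldsymbol Y):=\inf\Big\{R:\limsup_{n\to\infty}\Pr\{\imath_n>R\}\le\delta\Big\},\qquad I_{[\delta]}(\boldsymbol X;\boldsymbol Y):=\limsup_{n\to\infty}G_\delta(\imath_n).$$
It is known that $S_{\rm f}\le\overline I_\delta$ [3], [6]. Neither this bound nor $S_{\rm v}\le S^\dagger_{\rm v}$ is tight in general.

**Example 1.** In the channel of [3, Example 1], the inputs $0$ and $1$ are noiseless, and a third input $*$ produces a fair bit. Let $X^n$ be uniform on $\{0,1\}^n$. Then $\imath_n=\log2$, whereas the input $*^n$ gives $S_{\rm f}=S_{\rm v}=0$.

Now decompose the source into the words of even and of odd weight. An input containing $*$ gives the wrong parity with probability $1/2$. For $\delta=0$ such inputs must therefore have vanishing probability, and $S_{\rm v}^\dagger=\log2$. □

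## III. Resolvability for Perturbed and Generic Sources

### A. Definitions

A *finite-state channel* is specified by a finite set $\mathcal S$, a kernel $p(y,s'|x,s)$, and the distribution of an initial state that is independent of the input. Let $q_g(\cdot|\boldsymbol x,s)$ be the distribution of the state reached from $s$ under the input $\boldsymbol x\in\mathcal X^g$, and put
$$\lambda(g):=\max_{\boldsymbol x,s,s'}d\big(q_g(\cdot|\boldsymbol x,s),q_g(\cdot|\boldsymbol x,s')\big).$$

**Definition 3** ([2]). The channel is *indecomposable* if $\lambda(g)\to0$. □

For such a channel we fix $g_0$ with $\lambda(g_0)\le1/2$. Since $\lambda$ is submultiplicative, $\lambda(g)\le2^{-\lfloor g/g_0\rfloor}$. Every discrete memoryless channel (DMC) is indecomposable.

**Definition 4.** A source $\boldsymbol X'$ is a *negligible perturbation* of $\boldsymbol X$, written $\boldsymbol X'\sim\boldsymbol X$, if there are couplings with $\mathbb E\,d_H(X^n,X'^n)=o(n)$. □

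Let $\mathcal M$ be the set of two-sided stationary sources on $\mathcal X$. We give it Ornstein's metric $\bar d$, the minimum of $\Pr\{X_0\ne X_0'\}$ over stationary couplings. This space is complete, and the ergodic sources form a closed subset $\mathcal M_{\rm e}$ [9].

### B. Theorems

**Theorem 1.** There are maps $\psi_n:\mathcal X^n\to\mathcal X^n$, depending only on $\mathcal X$ and $\mathcal Y$, with $\max_{\boldsymbol x}d_H(\boldsymbol x,\psi_n(\boldsymbol x))=o(n)$ and the following property. For every general source $\boldsymbol X$, every indecomposable channel $\boldsymbol W$ and every $\delta\in[0,1)$, the source $\boldsymbol X^*=\{\psi_n(X^n)\}$ satisfies
$$S_{\rm f}(\delta|\boldsymbol X^*,\boldsymbol W)=\max_{\boldsymbol X'\sim\boldsymbol X}S_{\rm f}(\delta|\boldsymbol X',\boldsymbol W)=\overline I_\delta(\boldsymbol X;\boldsymbol Y),$$
$$S_{\rm v}(\delta|\boldsymbol X^*,\boldsymbol W)=\max_{\boldsymbol X'\sim\boldsymbol X}S_{\rm v}(\delta|\boldsymbol X',\boldsymbol W)=I_{[\delta]}(\boldsymbol X;\boldsymbol Y).$$
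Moreover, $S_{\rm v}^\dagger=S_{\rm v}$ for every decomposition of $\boldsymbol X^*$.

(*Proof*) See Sect. V-C. □

**Theorem 2.** There is a $G_\delta$ set $\mathcal G\subset\mathcal M$ such that $\mathcal G$ is dense in $\mathcal M$, $\mathcal G\cap\mathcal M_{\rm e}$ is dense in $\mathcal M_{\rm e}$, and the following holds. For every $\boldsymbol X\in\mathcal G$, every decomposition $\{\boldsymbol X_i\}$ of it, every indecomposable channel $\boldsymbol W$ and every $\delta\in[0,1)$,
$$\begin{aligned}S_{\rm f}(\delta|\boldsymbol X,\boldsymbol W)&=\overline I_\delta(\boldsymbol X;\boldsymbol Y),\\ S_{\rm v}(\delta|\boldsymbol X,\boldsymbol W)&=S_{\rm v}^\dagger(\delta|\{\boldsymbol X_i\},\boldsymbol W)=I_{[\delta]}(\boldsymbol X;\boldsymbol Y).\end{aligned}\tag{3}$$

(*Proof*) See Sect. V-D. □

**Remark 1.** For an ergodic source and a DMC, $\imath_n$ converges to the mutual information rate $I$ by the Shannon–McMillan–Breiman theorem. Hence a generic ergodic source has $S_{\rm f}=I$ and $S_{\rm v}=(1-\delta)I$ over every DMC, whatever its rank. The smaller values found in [10] for i.i.d. sources are exceptional in the sense of Baire category. □

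## IV. Estimation of the Noise Entropy from the Output

We call $H_n(\boldsymbol x):=\frac1nH(W^n(\cdot|\boldsymbol x))$ the *noise entropy* of the input $\boldsymbol x$. In this section, we construct an estimator of it that knows neither the input nor the channel. Asymptotically it never underestimates, and it is exact on a set that comes close to every word.

**Theorem 3.** There are maps $\psi_n:\mathcal X^n\to\mathcal X^n$ and $h_n:\mathcal Y^n\to[0,c_Y]$, depending only on the alphabets, with $\max_{\boldsymbol x}d_H(\boldsymbol x,\psi_n(\boldsymbol x))=o(n)$ and the following property. For every indecomposable channel there are $\kappa_n\to0$, not depending on the initial state distribution, such that
$$\mathbb E\big[(H_n(\boldsymbol x)-h_n(Y^n))^+\,\big|\,\boldsymbol x\big]\le\kappa_n\qquad(\forall\boldsymbol x\in\mathcal X^n), \tag{4}$$
$$\mathbb E\big[(h_n(Y^n)-H_n(\boldsymbol x))^+\,\big|\,\boldsymbol x\big]\le\kappa_n\qquad(\forall\boldsymbol x\in\psi_n(\mathcal X^n)). \tag{5}$$

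Here $\mathbb E[\,\cdot\,|\boldsymbol x]$ denotes expectation under $W^n(\cdot|\boldsymbol x)$. The proof occupies the rest of this section.

### A. An Entropy Inequality

Let $\mathcal B$ be finite, and let $\mathcal P(\mathcal B)$ be the set of distributions on it. For $\boldsymbol w=(w_1,\dots,w_k)\in\mathcal P(\mathcal B)^k$, put $\bar H(\boldsymbol w):=\frac1k\sum_iH(w_i)$. Let $\tau_{\boldsymbol w}$ be the distribution of the *type* of a word drawn from $w_1\times\dots\times w_k$. For $\varepsilon\in[0,1]$ define
$$\omega(\varepsilon):=\varepsilon\Big(\log|\mathcal B|+3+3\log\frac1\varepsilon\Big)\le\varepsilon\log|\mathcal B|+3,\qquad\omega(0):=0.$$

**Lemma 1.** Let $v_1,\dots,v_k$ be fixed nonnegative vectors on $\mathcal B$, each of total mass at most $1+\varepsilon$. Let $\boldsymbol w$ be a random element of $\mathcal P(\mathcal B)^k$ such that almost surely, after reordering its entries, $w_i\le v_i$ for all $i$. If another random element $\boldsymbol w'$ satisfies $\mathbb E\,\tau_{\boldsymbol w'}=\mathbb E\,\tau_{\boldsymbol w}$, then
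$$\mathbb E\bar H(\boldsymbol w')\le\mathbb E\bar H(\boldsymbol w)+\omega(\varepsilon).$$

(*Proof*) Reordering changes neither $\tau_{\boldsymbol w}$ nor $\bar H(\boldsymbol w)$, so we assume $w_i\le v_i$. The case $\varepsilon=0$ follows by a limit, so let $\varepsilon>0$.

Fix $z\in\mathcal B$ and $t>0$. Both $\sum_i\mathbf 1\{z_i=z\}$ and $\prod_i(t+\mathbf 1\{z_i=z\})$ are functions of the type of $(z_1,\dots,z_k)$. Therefore
$$\mathbb E\sum_iw_i'(z)=\mathbb E\sum_iw_i(z), \tag{6}$$
$$\mathbb E\prod_i(t+w_i'(z))=\mathbb E\prod_i(t+w_i(z))\le\prod_i(t+v_i(z)).$$
By Jensen's inequality,
$$\mathbb E\sum_i\log(t+w_i'(z))\le\sum_i\log(t+v_i(z))\le\mathbb E\sum_i\Big[\log(t+w_i(z))+\frac{v_i(z)-w_i(z)}t\Big].$$
Put $\phi_t(u):=\log(1+u/t)-u\log(1+1/t)$ for $u\in[0,1]$. Using (6) and summing over $z$, we obtain
$$\mathbb E\,\frac1k\sum_{i,z}\phi_t(w_i'(z))\le\mathbb E\,\frac1k\sum_{i,z}\phi_t(w_i(z))+\frac\varepsilon t. \tag{7}$$

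Direct integration gives the standard representation
$$\int_0^\infty\phi_t(u)\,dt=-u\log u.$$
We also have $0\le\phi_t(u)\le\min\{\sqrt{u/t},\,u/(2t^2)\}$. The lower bound follows from concavity in $u$. The upper bounds follow from $s-s^2/2\le\log(1+s)\le\min\{s,\sqrt s\}$.

Integrate (7) from $t_0=\varepsilon^2/|\mathcal B|$ to $t_1=1/\varepsilon$. The right-hand side becomes at most $\mathbb E\bar H(\boldsymbol w)+\varepsilon\log(|\mathcal B|/\varepsilon^3)$. The left-hand side falls short of $\mathbb E\bar H(\boldsymbol w')$ by at most $2\sqrt{t_0|\mathcal B|}+1/(2t_1)\le3\varepsilon$. □

Wyner's common information $C(Y_1;\dots;Y_k)$ is the infimum of $I(V;Y^k)$ over all $V$ that make $Y_1,\dots,Y_k$ conditionally independent [11], [7].

**Corollary 1.** Let $X^k$ have any distribution supported on a single type class, and let $Y^k$ be its output via any DMC. Then $C(Y_1;\dots;Y_k)=I(X^k;Y^k)$.

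(*Proof*) The choice $V=X^k$ is admissible. For any admissible $V$, Lemma 1 with $\varepsilon=0$, $w_i=W(\cdot|X_i)$ and $w_i'=P_{Y_i|V}$ gives $H(Y^k|V)\le H(Y^k|X^k)$. □

**Remark 2.** For $X^2$ uniform on $\{01,10\}$ and a binary symmetric channel, Corollary 1 is Wyner's formula for the doubly symmetric binary source [11]. When $X^k$ is uniform on a type class, the output is a *permutation mixture*. Y. Han and Niles-Weed [5] bound the divergence of such mixtures from i.i.d. distributions. □

### B. Independent Outputs

**Lemma 2.** For finite sets $\mathcal A,\mathcal B$ and $\eta>0$, there are an integer $N$, a map $\psi:\mathcal A^N\to\mathcal A^N$ that changes at most $\eta N$ letters, and a function $h:\mathcal B^N\to[0,\log|\mathcal B|]$ with the following properties. Let $\boldsymbol w\in\mathcal P(\mathcal B)^N$, and draw $Z^N$ from $w_1\times\dots\times w_N$.

(a) $\mathbb E(\bar H(\boldsymbol w)-h(Z^N))^+\le\eta$.

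(b) Suppose that $\boldsymbol a\in\psi(\mathcal A^N)$ and $w_i\le v_{a_i}$ for all $i$, where the vectors $v_a\ge0$ $(a\in\mathcal A)$ have mass at most $1+\varepsilon$ and $\varepsilon\in[0,1]$. Then $\mathbb E(h(Z^N)-\bar H(\boldsymbol w))^+\le\eta+\omega(\varepsilon)$.

(*Proof*) (i) *Choice of scales.* For a distribution $\pi$ on the types of length $k$, define
$$\Lambda_k(\pi):=\max\{\mathbb E\bar H(\boldsymbol w'):\mathbb E\,\tau_{\boldsymbol w'}=\pi\}.$$
Every $\pi$ is feasible, because the $w_i'$ may be point masses. The convex hull of the pairs $(\tau_{\boldsymbol w'},\bar H(\boldsymbol w'))$ is compact. Hence the maximum exists, and $\Lambda_k$ is concave and upper semicontinuous.

If $\pi_l\to\pi$, then $\pi_l\ge(1-s_l)\pi$ for some $s_l\downarrow0$. Concavity and nonnegativity give $\Lambda_k(\pi_l)\ge(1-s_l)\Lambda_k(\pi)$. Thus $\Lambda_k$ is continuous, and so uniformly continuous.

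Put $J=\lceil|\mathcal A|/\eta^2\rceil$. The empirical distribution $\hat\pi$ of any $m$ independent random types satisfies $\mathbb E\|\hat\pi-\mathbb E\hat\pi\|_2^2\le1/m$. We can therefore choose $m=m(k)$ so that, whatever their distributions,
$$\mathbb E|\Lambda_k(\hat\pi)-\Lambda_k(\mathbb E\hat\pi)|\le\eta/J. \tag{8}$$
Set $k_0=1$, $k_{j+1}=k_j\,m(k_j)$ and $N=k_J$. Cut $\{1,\dots,N\}$ into consecutive *$j$-blocks* of length $k_j$.

(ii) *The function $h$.* Let $j<J$. In each $(j+1)$-block, form the empirical distribution $\hat\pi$ of the types of $Z^N$ on its $j$-blocks. Let $h^{(j)}$ be the average of $\Lambda_{k_j}(\hat\pi)$ over the $(j+1)$-blocks. Let $\bar h^{(j)}$ be the corresponding average of $\Lambda_{k_j}(\mathbb E\hat\pi)$. We define $h:=\min_{j<J}h^{(j)}$.

By (8), $\mathbb E|h^{(j)}-\bar h^{(j)}|\le\eta/J$. Moreover $\mathbb E\hat\pi=\mathbb E\,\tau_{\boldsymbol u}$, where $\boldsymbol u$ is the restriction of $\boldsymbol w$ to a uniformly chosen $j$-block of the given $(j+1)$-block. The definition of $\Lambda_{k_j}$ thus gives $\bar h^{(j)}\ge\bar H(\boldsymbol w)$ for every $j$. Summing the $J$ errors proves (a).

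(iii) *The map $\psi$.* We use the energy argument familiar from regularity lemmas for words (cf. [1]). Given a word in $\mathcal A^N$, let $T_j$ be its type on the $j$-block containing a uniformly random position. This is a reversed martingale, so $\sum_{j<J}\mathbb E\|T_j-T_{j+1}\|_2^2\le1$. Hence some $j<J$ satisfies
$$\mathbb E\|T_j-T_{j+1}\|_1\le\sqrt{|\mathcal A|/J}\le\eta.$$
Consider a $(j+1)$-block, of type $\sigma_0$. Among the types of its $j$-blocks, let $\sigma^*$ be one closest to $\sigma_0$. A $j$-block of type $\sigma$ can be given type $\sigma^*$ by changing
$$\tfrac12k_j\|\sigma-\sigma^*\|_1\le k_j\|\sigma-\sigma_0\|_1$$
letters. Doing this in every block defines $\psi$, and changes at most $\eta N$ letters.

For $\boldsymbol a\in\psi(\mathcal A^N)$ there is thus a level $j$ at which, within each $(j+1)$-block, all $j$-blocks have the same type. Under the hypothesis of (b), Lemma 1 applies to each $\boldsymbol u$ of step (ii) at this level. It gives $\bar h^{(j)}\le\bar H(\boldsymbol w)+\omega(\varepsilon)$. Since $h\le h^{(j)}$, (b) follows. □

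### C. Proof of Theorem 3

For $b\ge2$ put $g=\lfloor\sqrt b\rfloor$. Let $N_b$ be the length given by Lemma 2 for $\mathcal A=\mathcal X^b$, $\mathcal B=\mathcal Y^{b-g}$ and $\eta=1/b$. For large $n$, take the largest $b$ with $bN_b\le\sqrt n$; then $b\to\infty$. For the remaining $n$, define $\psi_n$ and $h_n$ arbitrarily. Write $N=N_b$ and $r=\lfloor n/(bN)\rfloor\ge\sqrt n-1$.

Cut the first $bNr$ positions into $Nr$ segments of length $b$. Fewer than $\sqrt n$ positions remain. Group the segments into $r$ *classes* according to their index modulo $r$. The map $\psi_n$ applies $\psi$ to each class, and so changes at most $n/b=o(n)$ letters. Let $Z_i\in\mathcal B$ consist of the last $b-g$ outputs of segment $i$, and define
$$h_n(Y^n):=\frac1{br}\sum_{l=1}^rh(Z_l,Z_{l+r},\dots,Z_{l+(N-1)r}).$$

Fix an input $\boldsymbol x$ with segments $a_i$, and let $w_i$ be the distribution of $Z_i$. The next three estimates are uniform in $\boldsymbol x$ and in the initial state distribution.

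(i) Consecutive segments of a class are separated by $(r-1)b$ letters. The joint distribution of the $Z_i$ in a class is therefore within variational distance $N\lambda((r-1)b)$ of the product of its marginals. This tends to zero, because $N\le\sqrt n$ and $\lambda$ decays exponentially.

(ii) Write $a=(a',a'')$ with $a'\in\mathcal X^g$. Let $p(z|a'',s)$ be the probability of output $z$ under input $a''$ from state $s$, and put
$$v_a(z):=\sum_{s}\Big(\max_{s_0}q_g(s|a',s_0)\Big)\,p(z|a'',s).$$
Then $w_i\le v_{a_i}$, and $v_a$ has mass at most $1+\varepsilon$ with $\varepsilon=|\mathcal S|\lambda(g)\to0$. In particular $\omega(\varepsilon)/b\le\varepsilon c_Y+3/b\to0$.

(iii) Subadditivity of entropy gives $nH_n(\boldsymbol x)\le\sum_iH(w_i)+(Nrg+\sqrt n)c_Y$. In the other direction, let $S_i$ be the state at the start of segment $i$. Then
$$nH_n(\boldsymbol x)\ge\sum_iH(Z_i|Z_1,\dots,Z_{i-1})\ge\sum_iH(Z_i|S_i)\ge\sum_iH(w_i)-Nr\log|\mathcal S|.$$
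Hence $H_n(\boldsymbol x)=\frac1{bNr}\sum_iH(w_i)+o(1)$.

Now apply Lemma 2 to each class, divide by $b$, and average over the classes. Since $h/b\le c_Y$, estimate (i) shows that replacing the true distribution by the product distribution costs $o(1)$. Part (a) and (iii) give (4). Part (b), (ii) and (iii) give (5). □

**Remark 3.** The lengths $N_b$ produced by this proof grow very fast. The fraction of changed letters therefore tends to zero very slowly. □

## V. Proof of Theorems 1 and 2

### A. Preliminary Lemmas

Part (a) of the next lemma is a weak form of the concentration of contracting Markov chains [8].

**Lemma 3.** Let $\boldsymbol W$ be indecomposable.

(a) If $f$ is $1$-Lipschitz for $d_H$, then $\mathrm{Var}[f(Y^n)|\boldsymbol x]\le(1+2g_0)^2n$.

(b) Put $D_n(\boldsymbol x):=\frac1nD(W^n(\cdot|\boldsymbol x)\|P_{Y^n})$. Uniformly over input distributions,
$$\mathbb E\Big|\frac1n\log\frac1{W^n(Y^n|X^n)}-H_n(X^n)\Big|\to0,\qquad\mathbb E|\imath_n-D_n(X^n)|\to0.$$

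(c) If $\boldsymbol X'\sim\boldsymbol X$, the information densities can be coupled so that $\mathbb E|\imath_n-\imath_n'|\to0$.

(*Proof*) Run two copies of the channel with inputs $\boldsymbol x,\boldsymbol x'$ and arbitrary initial states. Couple them successively on intervals of length $g_0$, as follows.

- If the inputs on the interval and the starting states agree, use identical realizations.
- If only the inputs agree, couple the final states maximally.
- Otherwise use independent realizations.

Let $p_j$ be the probability that the states differ at the start of interval $j$. Then $p_{j+1}\le p_j/2+\mathbf 1\{\boldsymbol x\ne\boldsymbol x'\text{ on interval }j\}$. Hence $\sum_jp_j\le2+2d_H(\boldsymbol x,\boldsymbol x')$, and
$$\mathbb E\,d_H(Y^n,Y'^n)\le g_0\big(2+3d_H(\boldsymbol x,\boldsymbol x')\big). \tag{9}$$

(a) Reveal the output–state pairs one at a time. By (9) with equal inputs, each increment of the Doob martingale of $f(Y^n)$ is at most $1+2g_0$ in absolute value.

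(b) Let $Q=P_{Y^n}$ and $n\ge2$. Obtain $\hat Q$ from $Q$ by replacing each letter, independently with probability $1/n$, by a uniform letter. Then $\log\hat Q$ is $\log(n|\mathcal Y|)$-Lipschitz and $\hat Q\ge Q/4$. The variable $\log(\hat Q(Y^n)/Q(Y^n))$ is at least $-\log4$ and has nonpositive mean. Its mean absolute value is thus at most $2\log4$. With (a), this yields
$$\mathbb E\big|\log Q(Y^n)-\mathbb E[\log Q(Y^n)|X^n]\big|=O(\sqrt n\log n).$$
Applied to deterministic inputs, this is the first claim. Combining it with the first claim gives the second.

(c) Couple the inputs as in Definition 4 and the outputs as in (9). For any discrete pair $(V,V')$, Bayes' rule gives
$$\mathbb E|\log P_V(V)-\log P_{V'}(V')|\le H(V|V')+H(V'|V).$$
Take $V=X^n$, $V=Y^n$ and $V=(X^n,Y^n)$ in turn. In each case the right-hand side is $o(n)$, by Fano's inequality applied letter by letter. □

The next lemma is the random coding bound of [3], [6], written with an auxiliary output distribution.

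**Lemma 4.** Let $W$ be any channel, $Q$ any distribution on its outputs, and $C>0$. If $X,X_1,\dots,X_M$ are i.i.d. and $Y$ is the output due to $X$, then
$$\mathbb E\,d\Big(P_Y,\frac1M\sum_jW(\cdot|X_j)\Big)\le\Pr\{W(Y|X)>CQ(Y)\}+\frac12\sqrt{\frac CM}.$$

(*Proof*) Split $W(y|x)$ according to whether it exceeds $CQ(y)$. The large part contributes at most the first term. The empirical mean of the small part at $y$ has variance at most $CQ(y)P_Y(y)/M$. Sum the standard deviations over $y$ and use the Cauchy–Schwarz inequality. □

### B. Rigid Sources

We call $\boldsymbol X$ *rigid* for $\boldsymbol W$ if for every $\zeta>0$ there are functions $f_n:\mathcal Y^n\to\mathbb R$ such that
$$\begin{aligned}&\limsup_{n\to\infty}\max_{\boldsymbol x}\mathbb E\big[(H_n(\boldsymbol x)-f_n(Y^n))^+\big|\boldsymbol x\big]\le\zeta,\\&\limsup_{n\to\infty}\mathbb E\big(f_n(Y^n)-H_n(X^n)\big)^+\le\zeta.\end{aligned}\tag{10}$$

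**Lemma 5.** Let $\boldsymbol W$ be indecomposable. Every source and every decomposition of it satisfy $S_{\rm f}\le\overline I_\delta$ and $S_{\rm v},S_{\rm v}^\dagger\le I_{[\delta]}$. If the source is rigid for $\boldsymbol W$, then (3) holds.

(*Proof*) *1) Converse Part:* Let $\tilde X^n$ satisfy (1), and put
$$\rho_n:=\frac1n\log\frac1{P_{\tilde X^n}(\tilde X^n)}\ge0.$$
Couple the two systems so that $\Pr\{Y^n\ne\tilde Y^n\}=d_n:=d(P_{Y^n},P_{\tilde Y^n})$. Fix $\gamma>0$. We always have $P_{\tilde Y^n}(\tilde Y^n)\ge P_{\tilde X^n}(\tilde X^n)W^n(\tilde Y^n|\tilde X^n)$. By Markov's inequality, $P_{\tilde Y^n}(Y^n)\le e^{n\gamma}P_{Y^n}(Y^n)$ except with probability $e^{-n\gamma}$. Thus, outside an event of probability at most $d_n+e^{-n\gamma}$,
$$Y^n=\tilde Y^n\quad\text{and}\quad\frac1n\log\frac1{P_{Y^n}(Y^n)}\le\rho_n+\frac1n\log\frac1{W^n(\tilde Y^n|\tilde X^n)}+\gamma. \tag{11}$$
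This step is valid for any channel.

Take $f_n$ from (10) with $\zeta=\gamma^2$. By Lemma 3(b) and Markov's inequality, each of
$$\frac1n\log\frac1{W^n(\tilde Y^n|\tilde X^n)}\le f_n(\tilde Y^n)+\gamma,\qquad f_n(Y^n)\le\frac1n\log\frac1{W^n(Y^n|X^n)}+\gamma$$
fails with probability at most $\gamma+o(1)$. With (11), this gives $\limsup\Pr\{\imath_n>\rho_n+3\gamma\}\le\delta+2\gamma$. The coupling does not depend on $\gamma$. Letting $\gamma\downarrow0$, we obtain
$$\limsup_{n\to\infty}\Pr\{\imath_n>\rho_n+\gamma'\}\le\delta\qquad(\forall\gamma'>0). \tag{12}$$

For a fixed-length encoder, $\rho_n\le\frac1n\log M_n$. Hence $S_{\rm f}\ge\overline I_\delta$.

In general, (12) and (2) give
$$I_{[\delta]}(\boldsymbol X;\boldsymbol Y)\le\limsup_{n\to\infty}\mathbb E[\rho_n]=\limsup_{n\to\infty}\frac1nH(\tilde X^n). \tag{13}$$
A variable-length encoder satisfies $H(\tilde X^n)\le\mathbb E[L_n]\log K+1+\log(1+\mathbb E[L_n])$. Hence $S_{\rm v}\ge I_{[\delta]}$.

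For the encoders of Definition 2, let $\tilde X^n$ be the mixture of the $\tilde X_i^n$. It satisfies (1) by convexity, and for every $i_0$,
$$H(\tilde X^n)\le\sum_i\alpha_iH(\tilde X_i^n)+\log(i_0+1)+nc_X\sum_{i>i_0}\alpha_i.$$
Bound each $H(\tilde X_i^n)$ as above and use the concavity of the logarithm. Letting $n\to\infty$ and then $i_0\to\infty$ in (13) gives $S_{\rm v}^\dagger\ge I_{[\delta]}$.

*2) Direct Part:* Lemma 4 with $Q=P_{Y^n}$, $C=e^{nR}$ and $M=\lceil e^{n(R+\gamma)}\rceil$, for $R>\overline I_\delta$, gives $S_{\rm f}\le\overline I_\delta$.

For variable length we slice the spectrum as in [13], [14]. Put $A=\langle D_n(X^n)\rangle$. We have $\Pr\{\imath_n>c_X+\gamma\}\le e^{-n\gamma}$, so Lemma 3(b) gives $\Pr\{\imath_n>A+\gamma\}\to0$. By Lemma 3(b) and (2), there is an event $\mathcal E$, determined by $X^n$ and independent randomness, with
$$\Pr(\mathcal E)=1-\delta,\qquad\mathbb E[A\mathbf 1_{\mathcal E}]=G_\delta(\imath_n)+o(1).$$
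Set $L_n=\lceil n(A+2\gamma)/\log K\rceil$ on $\mathcal E$, and $L_n=0$ otherwise. Let $L_n^{(i)}$ have the distribution of $L_n$ given component $i$.

For each $i$ and $m\ge1$, apply Lemma 4 to the distribution of $X^n$ given component $i$ and $L_n=m$. Use $Q=P_{Y^n}$, $M=K^m$ and $C=Me^{-n\gamma}$. A codebook meeting the bound defines $\varphi_n^{(i)}$ on strings of length $m$. The null string is mapped arbitrarily. By convexity,
$$\sum_i\alpha_i\,d(P_{Y_i^n},P_{\tilde Y_i^n})\le\delta+\Pr\{\imath_n>A+\gamma\}+e^{-n\gamma/2}=\delta+o(1).$$
The rate is at most $I_{[\delta]}+2\gamma$. Thus $S_{\rm v}^\dagger\le I_{[\delta]}$, and the one-component decomposition gives $S_{\rm v}\le I_{[\delta]}$. □

**Remark 4.** For a full-rank DMC there is a function $\xi$ with $H(W(\cdot|x))=\sum_yW(y|x)\xi(y)$ for all $x$. Then $f_n(\boldsymbol y)=\frac1n\sum_t\xi(y_t)$ shows that every source is rigid. Lemma 5 therefore recovers the formula of [4]. It also gives $S_{\rm v}=S_{\rm v}^\dagger$ for these channels without any perturbation. □

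### C. Proof of Theorem 1

Take $\psi_n$ from Theorem 3. By Lemma 3(c) and (2), every $\boldsymbol X'\sim\boldsymbol X$ has the same $\overline I_\delta$ and $I_{[\delta]}$ as $\boldsymbol X$. Lemma 5 then gives the upper bounds for all such $\boldsymbol X'$. The source $\boldsymbol X^*\sim\boldsymbol X$ is rigid, with $f_n=h_n$. By Lemma 5 it attains these bounds, and $S_{\rm v}^\dagger=S_{\rm v}$ for each of its decompositions. □

### D. Proof of Theorem 2

Fix $T$. For $u\in\{0,\dots,T-1\}$, call the intervals $u+jT+\{1,\dots,T\}$, $j\in\mathbb Z$, the *$u$-frames*. Let $\mathcal F_T$ be the set of stationary sources for which, almost surely, there is a $u$ such that every $u$-frame carries a word of $\psi_T(\mathcal X^T)$. Let $\mathcal G_T$ be the open $T^{-2}$-neighborhood of $\mathcal F_T$, and define
$$\mathcal G:=\bigcap_{m\ge1}\bigcup_{T\ge m}\mathcal G_T.$$

(i) *Density.* Given $\boldsymbol X\in\mathcal M$, choose $u$ uniformly and independently, and apply $\psi_T$ to all $u$-frames. The result lies in $\mathcal F_T$, and its $\bar d$-distance from $\boldsymbol X$ tends to zero as $T\to\infty$.

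If $\boldsymbol X$ is ergodic, first replace the joint process of the source and the frame marks by one of its ergodic components. Almost every component has source marginal $\boldsymbol X$. The modified source is a stationary coding of that component, and so is ergodic. Thus each open set $\bigcup_{T\ge m}\mathcal G_T$ is dense in both $\mathcal M$ and $\mathcal M_{\rm e}$, and Baire's theorem applies.

(ii) *Rigidity.* Let $\boldsymbol X\in\mathcal G_T$, and define
$$f_{n,u}(\boldsymbol y):=\frac Tn\sum_Fh_T(\boldsymbol y_F),\qquad f_n:=\min_uf_{n,u},$$
where $F$ runs over the $u$-frames inside $\{1,\dots,n\}$. Let $B_u(\boldsymbol x)$ count those frames with $\boldsymbol x_F\notin\psi_T(\mathcal X^T)$. A coupling with a source in $\mathcal F_T$ shows that $\mathbb E\min_uB_u(X^n)\le n/T^2$.

Given $\boldsymbol x$, the word $Y_F$ is the output due to $\boldsymbol x_F$ from some initial state distribution. Theorem 3 therefore applies to it. As in Sect. IV-C(iii),
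$$\Big|nH_n(\boldsymbol x)-\sum_FH(Y_F|X^n=\boldsymbol x)\Big|\le\frac nT\log|\mathcal S|+2Tc_Y.$$
Put $\kappa'=\kappa_T+T^{-1}\log|\mathcal S|$. Uniformly in $\boldsymbol x$, it follows that
$$-\kappa'-o(1)\le\mathbb E[f_{n,u}(Y^n)|\boldsymbol x]-H_n(\boldsymbol x)\le\kappa'+\frac{Tc_Y}nB_u(\boldsymbol x)+o(1).$$
Each $f_{n,u}$ is $(Tc_Y/n)$-Lipschitz. By Lemma 3(a), its conditional variance tends to zero uniformly in $\boldsymbol x$. Since $u$ takes only $T$ values, $f_n$ satisfies (10) with $\zeta=\kappa'+c_Y/T$.

A source in $\mathcal G$ belongs to $\mathcal G_T$ for arbitrarily large $T$. It is therefore rigid for every indecomposable channel, and Lemma 5 completes the proof. □

## VI. Resolvability for Mixed Memoryless Channels

### A. Definitions

Let $\beta$ be any Borel probability measure on the stochastic matrices $V:\mathcal X\to\mathcal Y$, and let $\Theta$ be its closed support. In this section, the channel is the *mixed memoryless channel* $W^n=\int V^n\,\beta(dV)$. Its worst-input variable-length resolvability [13] is
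$$S_{\rm v}(\delta|\boldsymbol W):=\sup_{\boldsymbol X}S_{\rm v}(\delta|\boldsymbol X,\boldsymbol W).$$

**Definition 5.** The quantity $S_{\rm v}^\ddagger(\delta|\boldsymbol W)$ is defined in the same way, with (1) replaced by
$$\limsup_{n\to\infty}\int d(P_{X^n}V^n,P_{\tilde X^n}V^n)\,\beta(dV)\le\delta. \tag{14}$$
□

This is the averaged criterion of [14], applied to the components of the channel. It equals the ordinary criterion when the observer of the output also sees $V$. The encoder does not know $V$ in either problem. By convexity, $S_{\rm v}\le S_{\rm v}^\ddagger$.

Let $\mathsf V$ have distribution $\beta$, and let $I(P,V)$ be the mutual information for the input distribution $P$. Define
$$\Gamma(\delta|P):=\min\big\{\mathbb E[\rho]:\ \rho\ge0\text{ is independent of }\mathsf V,\ \Pr\{I(P,\mathsf V)>\rho\}\le\delta\big\}.$$
We may restrict $\rho$ to $[0,c_X]$, and $R\mapsto\Pr\{I(P,\mathsf V)>R\}$ is lower semicontinuous. By weak compactness, the minimum is attained and is right-continuous in $\delta$. As a function of $\delta\in[0,1]$, $\Gamma$ is the lower convex envelope of the quantile $\min\{R\ge0:\Pr\{I(P,\mathsf V)>R\}\le\delta\}$. Quantiles of $I(P,\mathsf V)$ also govern the $\varepsilon$-capacity of this channel [15].

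We shall use the following non-degradation condition.

**(N)** If $V,V'\in\Theta$ and $V=\Pi V'$ for a stochastic matrix $\Pi:\mathcal X\to\mathcal X$, then $V=V'$.

### B. Theorem

**Theorem 4.** For every mixed memoryless channel and every $\delta\in[0,1)$,
$$S_{\rm v}^\ddagger(\delta|\boldsymbol W)=\sup_{P\in\mathcal P(\mathcal X)}\Gamma(\delta|P).$$
If (N) holds, then $S_{\rm v}(\delta|\boldsymbol W)$ has the same value.

(*Proof*) *1) Converse Part:* Fix $P$, and put $\ell=|\mathcal X|\lfloor\sqrt n\rfloor$. The source $X^n$ begins with a pilot, in which each letter is repeated $\lfloor\sqrt n\rfloor$ times. It continues with the image under $\psi_{n-\ell}$ of an i.i.d. word with distribution $P$. Let $f_n$ be $h_{n-\ell}$ applied to the last $n-\ell$ outputs.

This source is a negligible perturbation of the i.i.d. source. For each fixed component $V$, Lemma 3 and Theorem 3 therefore give
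$$\frac1n\log\frac1{(P_{X^n}V^n)(Y^n)}-f_n(Y^n)\to I(P,V)\quad\text{in probability}. \tag{15}$$
For any input $\tilde X^n$ and any $\gamma>0$, they also give
$$\Pr\Big\{\frac1n\log\frac1{V^n(\tilde Y^n|\tilde X^n)}>f_n(\tilde Y^n)+\gamma\Big\}\to0. \tag{16}$$

Let $\tilde X^n$ come from a variable-length encoder of rate $R$, and define $\rho_n$ as in Sect. V-B. Then $\limsup\mathbb E[\rho_n]\le R$. It suffices to show, for $\tilde{\mathsf V}$ with distribution $\beta$ and independent of $\rho_n$, that
$$\limsup_{n\to\infty}\Pr\{I(P,\tilde{\mathsf V})>\rho_n+6\gamma\}\le\delta. \tag{17}$$
Indeed, right-continuity then gives $\Gamma(\delta|P)\le R+6\gamma$.

Suppose first that (14) holds. Apply (11) to the channel $V^n$. With (15) and (16), it yields
$$\Pr\{I(P,V)>\rho_n+3\gamma\}\le d(P_{X^n}V^n,P_{\tilde X^n}V^n)+o(1).$$
The distribution of $\rho_n$ does not depend on $V$. Integrating over $V$ gives (17) by dominated convergence.

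Suppose next that (1) and (N) hold. Let $\mathsf V$ and $\tilde{\mathsf V}$ be the components acting on $X^n$ and $\tilde X^n$, and couple the outputs maximally. With probability tending to one,
$$P_{Y^n}(Y^n)\le e^{n\gamma}(P_{X^n}\mathsf V^n)(Y^n),\qquad\tilde{\mathsf V}^n(\tilde Y^n|\tilde X^n)\le e^{n\gamma}W^n(\tilde Y^n|\tilde X^n). \tag{18}$$
The first bound is Markov's inequality. For the second, $V^n(\cdot|\boldsymbol x)$ and $W^n(\cdot|\boldsymbol x)$ are constant on each conditional type class $\mathcal T$, where their ratio is at most $1/W^n(\mathcal T|\boldsymbol x)$. The classes with $W^n(\mathcal T|\boldsymbol x)<e^{-n\gamma}$ have total probability at most $(n+1)^{|\mathcal X||\mathcal Y|}e^{-n\gamma}$.

Combine (11) for the mixed channel with (18), and with (15) and (16) averaged over $\beta$. Outside an event of probability at most $\delta+o(1)$, we obtain
$$Y^n=\tilde Y^n\quad\text{and}\quad I(P,\mathsf V)\le\rho_n+5\gamma. \tag{19}$$

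It remains to replace $\mathsf V$ by $\tilde{\mathsf V}$. Let row $x$ of $\hat V(\boldsymbol y)$ be the type of $\boldsymbol y$ on the pilot positions of the letter $x$. Let row $x$ of $\Pi_n$ be the type of $\tilde X^n$ on those positions. By Chebyshev's inequality,
$$\hat V(Y^n)-\mathsf V\to0,\qquad\hat V(\tilde Y^n)-\Pi_n\tilde{\mathsf V}\to0$$
in probability. By compactness and (N), there is $\zeta>0$ such that $V,V'\in\Theta$ and $\|V-\Pi V'\|\le\zeta$, for a stochastic matrix $\Pi$, imply $|I(P,V)-I(P,V')|\le\gamma$. On the event (19) we thus have $I(P,\tilde{\mathsf V})\le\rho_n+6\gamma$, except with vanishing probability. Since $\tilde{\mathsf V}$ is independent of $\tilde X^n$, this proves (17).

*2) Direct Part:* Let $\boldsymbol X$ be arbitrary. Given that $X^n$ has type $P$, draw $\rho$ from a distribution attaining $\Gamma(\delta|P)$, and set $L_n=\lceil n(\rho+2\gamma)/\log K\rceil$. The rate is at most $\sup_P\Gamma(\delta|P)+2\gamma$. For each $m$, draw $K^m$ codewords independently from the distribution of $X^n$ given $L_n=m$.

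Let $Q_V$ be the uniform mixture of $(PV)^n$ over all input types $P$. There are polynomially many types, and the single-letter information density has a uniformly bounded second moment. Hence Chebyshev's inequality gives
$$\Pr\Big\{\frac1n\log\frac{V^n(Y^n|\boldsymbol x)}{Q_V(Y^n)}>I(P,V)+\gamma\ \Big|\ \boldsymbol x\Big\}\to0,$$
uniformly in $V$, in $P$, and in $\boldsymbol x$ of type $P$.

Apply Lemma 4 to $V^n$ with $Q=Q_V$ and $C=K^me^{-n\gamma}$, and average over $m$ and $V$. By the choice of $\rho$, the integral in (14) has expectation at most $\delta+o(1)$ over the codebooks. The distribution of the codebooks does not depend on $V$, so one realization satisfies (14). Thus $S_{\rm v}\le S_{\rm v}^\ddagger\le\sup_P\Gamma(\delta|P)$. □

**Remark 5.** The second assertion of Theorem 4 can fail without (N). Let $\mathcal X=\mathcal Y=\{0,1\}^2$, and mix the identity and the map $(x_1,x_2)\mapsto(x_1,0)$ with equal weights. For uniform $P$ we have $\Gamma(1/2|P)=\log2$.

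For any source, an encoder can use the null string with probability $1/2$. Otherwise it simulates the first coordinates and sets the second coordinates to zero. This reproduces half of the target output, so
$$S_{\rm v}(1/2|\boldsymbol W)\le\tfrac12\log2<S_{\rm v}^\ddagger(1/2|\boldsymbol W).\qquad\square$$
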